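# Quadratic Time Is Optimal for (Near)-Gathering of Robots with Limited Visibility in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study connected swarms of robots in $\mathbb R^d$ with a constant viewing range and initial diameter at most $\Delta$. In Gathering, the robots must meet in one point. In Near-Gathering, they must become mutually visible without colliding. Castenow et al. showed that their $\lambda$-contracting protocols gather in $O(\Delta^2/\lambda^3)$ synchronous rounds. They proved a lower bound of $\Omega(\Delta^2)$ for robots that stay in their local convex hulls and conjectured it for all protocols.

We prove the conjectured bound for $d\ge 2\Delta^2$. It holds even for robots with memory, identifiers, compasses, randomness, local communication and arbitrarily long moves. For moves of constant length and $d\ge 64\ln\Delta$, we prove a bound of $\Omega(\Delta\cdot\min\{\Delta,\sqrt d\})$. We do not settle the conjecture for fixed $d$.

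We also improve the upper bound to $O(\Delta^2/\lambda^2)$ in every dimension and for a larger class of protocols, and show that the exponent of $\lambda$ is optimal. The larger class matters, because $\lambda$-contracting protocols exist only for $\lambda\le\sqrt{2/(d+1)}$. If the viewing range exceeds the unit connectivity range by $\tau\in(0,2/3]$, we solve Near-Gathering in $O(\Delta^2/\tau^2)$ semi-synchronous epochs. Hence, for Gathering and for Near-Gathering with constant $\tau$, the best runtime bound that depends on $\Delta$ alone is $\Theta(\Delta^2)$.

## 1 Introduction

Picture a large number of robots scattered over $\mathbb R^d$, each aware only of its immediate surroundings, that have to come together. In Gathering, they must all reach one point of their choice. In Near-Gathering, they must keep distinct positions and stop once everyone sees everyone. We ask how the time needed for these tasks grows with the initial diameter $\Delta$ of the swarm.

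The classical protocol is Go-To-The-Center (GtC) [2], in which a robot heads for the center of the smallest ball enclosing the robots it sees. Castenow et al. [4] placed it in a general class, the $\lambda$-contracting protocols, aiming at a runtime of $O(\Delta^2)$ regardless of the dimension and the number of robots. Their matching lower bound assumes that no robot ever leaves the convex hull of the robots it sees. Without this assumption, their hard instance, a regular polygon, can be gathered in $O(\Delta)$ rounds. They asked whether $O(\Delta)$ is achievable in general, and conjectured that oblivious, disoriented robots always need $\Omega(\Delta^2)$ rounds in the worst case.

**Robot Model.** Our protocols use the $\mathcal{OBLOT}$ model of [4]. Robots are deterministic, anonymous points without memory or multiplicity detection. They share a unit of length, but their coordinate systems may be rotated and reflected arbitrarily in every round. An active robot looks, computes a target point and reaches it, observing nothing on the way. In Fsync, all robots are active in every round. In Ssync, a fair adversary picks the active robots, and time is counted in *epochs*, minimal periods in which every robot is active. Our lower bounds allow far stronger robots.

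**Results in a Nutshell.** For $d\ge2\Delta^2$ and a constant viewing range, every protocol needs $\Omega(\Delta^2)$ rounds for either task. In every dimension, the class of *$\lambda$-averaging* gathering protocols, which contains the $\lambda$-contracting ones, needs only $O(\Delta^2/\lambda^2)$ rounds in Fsync. GtC belongs to it with $\lambda=1/2$. With a slightly larger viewing range, a variant of GtC solves Near-Gathering in $O(\Delta^2)$ epochs in Ssync.

### 1.1 Related Work

We concentrate on limited visibility and refer to [4] for a broader account.

**Possibilities & Impossibilities.** GtC gathers in Fsync [2], while Gathering is impossible for such robots in Ssync [17]. Pagli, Prencipe and Viglietta [15] solved Near-Gathering asynchronously, assuming partial agreement on the axes and a viewing range above the connectivity range. Castenow et al. [4] dispensed with the agreement in Ssync. Gerlach et al. [11] study Near-Gathering that preserves symmetries.

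**Runtimes.** GtC was first shown to need $O(n+\Delta^2)$ rounds for $n$ robots in two [7] and three [3] dimensions. For $\lambda$-contracting gathering protocols, [4] gives $171\pi\Delta^2/\lambda^3+1$ rounds in the plane and $256\pi\Delta^2/\lambda^3+1$ rounds in $\mathbb R^d$. Its Near-Gathering bound is of order $\Delta^2/(\lambda^2\tau^3)$, where $\tau$ is the additional viewing range. Linear-time protocols exist for planar robots with a common axis [16] and for closed chains of robots with lights [5].

Dimension-independent rates are also studied for approximate agreement [9], recently by means of smallest enclosing balls [12, 13], and with lower bounds in [1]. There, an adversary controls who hears whom. In our setting, the adversary chooses only the initial positions, and the robots create new contacts by moving.

### 1.2 Our Contribution & Outline

**Lower Bounds.** Our main result removes the convex hull assumption in high dimensions. For a constant viewing range, every protocol needs $\Omega(\min\{\Delta^2,d\})$ rounds (Theorem 2). In particular, no protocol guarantees $o(\Delta^2)$ rounds uniformly in $d$. If moves have constant length, the bound becomes $\Omega(\Delta\min\{\Delta,\sqrt d\})$ for $d\ge64\ln\Delta$ (Theorem 3), which is superlinear already in logarithmic dimension. The hard swarms for the quadratic bound have $2^{\Theta(\Delta^2)}$ robots.

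**Gathering.** We prove that $\lambda$-averaging gathering protocols need at most $475\Delta^2/\lambda^2+1$ rounds (Theorem 12). This improves both bounds of [4] for every $\lambda$, and the dependence on $\lambda$ is tight (Theorem 13).

The larger class also closes a gap. According to [4], GtC is $\sqrt2/16$-contracting in every dimension. This fails for $d\ge256$, and the bound of [4] cannot be better than order $d^{3/2}\Delta^2$ for any protocol (Proposition 10). Theorem 19 establishes the dimension-independent runtime of GtC announced there.

**Near-Gathering.** We simplify the collision avoidance of [4] and obtain one protocol with viewing range $1+\tau$ that needs $32\Delta^2/\tau^2+2$ epochs in every dimension (Theorem 20).

**Outline.** Section 2 fixes notation. Section 3 presents the lower bounds, Section 4 the gathering protocols and Section 5 the Near-Gathering protocol. Section 6 lists remaining questions. All proofs are in Appendices A to C.

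## 2 Notation

Robot $r_i$ has position $p_i(t)\in\mathbb R^d$ at the beginning of round $t=0,1,\dots$. The connectivity range is $1$: a swarm is *connected* if the graph joining robots at distance at most $1$ is connected. An initial swarm is *valid* if it is connected and its positions are distinct. Our upper bounds concern valid swarms of diameter at most $\Delta$.

The viewing range is $V\ge1$. The set $N_i(t)$ consists of the robots within distance $V$ of $r_i$, including $r_i$. Their positions have convex hull $\mathrm{hull}_i^t$ and diameter $\mathrm{diam}_i(t)$. The whole swarm has diameter $\mathrm{diam}(t)$, and its smallest enclosing ball has radius $R(t)$.

**Enclosing Balls.** Let the smallest enclosing ball of a finite set $A$ have center $o$ and radius $\rho$. Then $o$ is a convex combination of points of $A$ on the boundary of this ball [8]. Equivalently, there is a random point $Y\in A$ with
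$$\mathbb EY=o\quad\text{and}\quad |Y-o|=\rho. \tag{1}$$
Two independent copies satisfy $\mathbb E|Y-Y'|^2=2\rho^2$, so $R(0)^2\le\Delta^2/2$.

**Problem Statements.** Gathering is solved once $\mathrm{diam}(t)=0$. Near-Gathering requires that no two robots ever share a position, that the swarm comes to rest with diameter at most $1/2$, and that all robots detect this within one epoch. Both tasks require that all robots become mutually visible, and our lower bounds use only this.

## 3 Lower Bounds for Arbitrary Protocols

A robot that may leave its local convex hull can jump to any place where it expects to find others. A hard instance must therefore keep the robots from predicting where distant parts of the swarm are, even though its diameter is small.

### 3.1 Unrestricted Protocols

**Definition 1.** In an *unrestricted protocol*, robots operate in Fsync. They have distinct identifiers, unbounded memory, shared random bits and common coordinate axes, but no common origin. They may know $n$, $d$, $\Delta$ and the round number. In each round, a robot learns the identifiers, memory contents and relative positions of all robots within its viewing range. It then updates its memory and moves to an arbitrary point.

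Connectivity need not be preserved. Aligned axes and full activation are among the adversary's options in $\mathcal{OBLOT}$, so lower bounds for unrestricted protocols apply to $\mathcal{OBLOT}$ in both Fsync and Ssync.

**Theorem 2.** Let $V\ge1$, $\Delta>0$ and $d\ge64\ln(5V)$. For every unrestricted protocol with viewing range $V$, there is a valid swarm in $\mathbb R^d$ of diameter at most $\Delta$ on which, with probability at least $1-e^{-d/16}$, mutual visibility takes at least
$$\left\lfloor\min\left\{\frac{\Delta^2}{160V^2},\frac d{256}\right\}\right\rfloor$$
rounds. For $d\ge2\Delta^2$, this equals $\lfloor\Delta^2/(160V^2)\rfloor$.

**Theorem 3.** Let $V\ge1$, $\Delta\ge60V$ and $d\ge64\ln\Delta$. For every unrestricted protocol with viewing range $V$ and moves of length at most $V$, there is a valid swarm in $\mathbb R^d$ of diameter at most $\Delta$ on which, with probability at least $1-e^{-d/16}$, mutual visibility takes at least
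$$\frac1{4200}\cdot\frac\Delta V\cdot\min\left\{\frac\Delta V,\sqrt d\right\}$$
rounds.

### 3.2 Analysis of a Random Swarm

**High-Level Description.** The robots lie on a path with $2^k$ corners. Each corner is a sum of $k$ random vectors of constant length, one per *level*, so the diameter is $O(\sqrt k)$. From one corner to the next, exactly one vector is replaced. On level $j$, this happens every $2^{j+1}$ steps.

Robots observe only differences of positions. Suppose that two robots each know a stretch of $L$ steps and are much more than $L$ steps apart. Then some level changes between them but within neither stretch. Their relative position contains a random vector on which neither robot's moves depend, and in high dimensions they almost certainly miss each other. Hence the known stretches grow by only a constant factor per round, and $\Omega(k)$ rounds are needed.

Each coordinate of the path follows Voss's generator for $1/f$ noise [10], with the staggered updates attributed to McCartney. Bounding the growth of dependency sets and hiding random high-dimensional vectors are both familiar from lower bounds for parallel computation [6, 14].

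**Detailed Analysis.** We write $W$ for the viewing range, because the two theorems use different values of it.

**Definition 4.** Let $T\ge1$ be an integer and $W\ge1$. Put $k=5T$ and $m=\lceil4W\rceil$. For levels $0\le j<k$ and integers $0\le u<2^k$, let
$$\beta_j(u)=\left\lfloor\frac{u+2^j}{2^{j+1}}\right\rfloor,\qquad x_u=\sum_{j=0}^{k-1}\xi_{j,\beta_j(u)},$$
where the $\xi_{j,\beta}$ are independent and uniform in $\{\pm2W/\sqrt d\}^d$. Extend $x$ to non-integer indices by linear interpolation. The swarm $S(T,W)$ has a robot $r_s$ at $x_s$ for each label $s\in\{0,\frac1m,\frac2m,\dots,2^k-1\}$. Labels serve as identifiers.

The *breakpoints* of level $j$ are the odd multiples of $2^j$. We have $\beta_j(u)=\beta_j(u-1)+1$ at these points and $\beta_j(u)=\beta_j(u-1)$ elsewhere. Each $u\in\{1,\dots,2^k-1\}$ is a breakpoint of exactly one level. Thus the *step* $\delta_u=x_u-x_{u-1}$ is a difference of two vectors of that level. Let $n\le m2^k$ be the number of robots.

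**Lemma 5.** $S(T,W)$ is always connected. Except with probability at most $n^2e^{-d/8}$, it is valid and has squared diameter at most $160W^2T$.

Fix a protocol and its random bits. To avoid conditioning on the past, we analyze the *censored execution*, in which $r_s$ ignores in round $t$ all robots $r_{s'}$ with $|s-s'|>16\cdot32^t$. Wherever the protocol is undefined, we let the robot do nothing.

**Lemma 6.** In the censored execution, the memory of $r_s$ at the beginning of round $t$ and its displacement $p_s(t)-x_s$ are functions of the steps $\delta_u$ with $|u-s|<32^t$.

**Lemma 7.** In the censored execution, $|s-s'|>16\cdot32^t$ implies $\Pr[\,|p_s(t)-p_{s'}(t)|\le W\,]\le e^{-d/8}$.

So the ignored robots are most likely out of sight anyway, and the conclusion carries over to the real execution.

**Lemma 8.** Let $d\ge\max\{256T,64\ln m\}$, and run an unrestricted protocol with viewing range $W$. There is a valid swarm of squared diameter at most $160W^2T$ with two fixed robots that, with probability at least $1-e^{-d/16}$, are more than $W$ apart at all times $0,\dots,T-1$.

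Theorem 2 follows with $W=V$. For Theorem 3, we simulate $q$ rounds of short moves by one round with viewing range $W=3qV$.

## 4 A Larger Class of Gathering Protocols

We return to $\mathcal{OBLOT}$ in Fsync with $V=1$. To match Theorem 2, we need a runtime whose constant does not grow with $d$.

### 4.1 $\lambda$-averaging Protocols

Following [4], a protocol is *connectivity preserving* if it keeps connected swarms connected. It is *invariant* if targets do not depend on the orientation of the local coordinate systems. It is *collapsing* if robots with the same neighborhood choose the same target whenever that neighborhood has diameter at most $1/2$.

**Definition 9** ([4])**.** Let $0<\lambda\le1$. A point is *$\lambda$-centered* in a polytope $Q$ if it bisects a segment in $Q$ of length $\lambda\cdot\mathrm{diam}(Q)$. A protocol is *$\lambda$-contracting* if it is connectivity preserving and invariant, and the target of $r_i$ is always $\lambda$-centered in $\mathrm{hull}_i^t$.

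In high dimensions, a single segment is too much to ask for.

**Proposition 10.** Every $\lambda$-contracting protocol in $\mathbb R^d$, $d\ge2$, has $\lambda\le\sqrt{2/(d+1)}$.

We therefore replace the two endpoints of the segment by any distribution that is not concentrated near one point.

**Definition 11.** Let $0<\lambda\le1$. A point $z$ is a *$\lambda$-average* of a convex polytope $Q$ if there is a random point $X$ with finitely many values in $Q$, called a *witness*, such that
$$\mathbb EX=z\quad\text{and}\quad\mathbb E|X-c|\ge\frac\lambda2\,\mathrm{diam}(Q)\ \text{ for all }c\in\mathbb R^d.$$
A connectivity preserving protocol is *$\lambda$-averaging* if the target of $r_i$ is always a $\lambda$-average of $\mathrm{hull}_i^t$.

A protocol of either class is a *gathering protocol* if it is also collapsing. Every $\lambda$-contracting protocol is $\lambda$-averaging: by the triangle inequality, a uniformly random endpoint of the segment is a witness.

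### 4.2 Analysis of $\lambda$-averaging Protocols

**Theorem 12.** In every dimension, every $\lambda$-averaging gathering protocol gathers within $475\Delta^2/\lambda^2+1$ rounds in Fsync.

**Theorem 13.** For every $0<\lambda\le1/8$, there is a $\lambda$-contracting gathering protocol in the plane that, for every $\Delta\ge2$, needs at least $(\Delta^2-4)/(16\lambda^2)$ rounds on some valid swarm of diameter $\Delta$.

**High-Level Description.** As in [7, 4], we track the global enclosing ball. As in [4], we split the robots by their local diameter and use that nearby robots with small local diameters share their target. A robot with a large local diameter lands at squared distance at most $R^2-\Omega(\lambda^2)$ from the center. The shared target of the others is only guaranteed a $\lambda$-fraction of this gain, which is the source of the factor $\lambda^3$ in [4].

We avoid this loss with a potential that contains a cone whose tip may move. If the shared target is far from the tip, moving the tip towards it raises its potential. If it is close, the cone shows that the other robots have gained $\Omega(\lambda)$, and a $\lambda$-fraction of that is enough.

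**Detailed Analysis.** Call $r_i$ *wide* in round $t$ if $\mathrm{diam}_i(t)>1/3$, and *narrow* otherwise.

**Lemma 14.** Distinct targets of robots that are narrow in the same round are more than $1/3$ apart.

Fix a round $t_0$, let $R=R(t_0)$, and put the origin at the center of the enclosing ball. The robots never leave this ball. Fix a point $b$ on its boundary, and let $K$ be the closed ball of radius $1/6$ around $b$. Define the concave functions
$$G(x)=R^2-|x|^2+\tfrac34|x-b|^2,\qquad F_c(x)=G(x)-\tfrac1{24}|x-c|.$$
Round $t\ge t_0$ has *depth $a$ with tip $c$* if $c\in K$ and $F_c(p_i(t))\ge a$ for all $i$. By concavity, all later rounds then have depth $a$ with tip $c$ as well.

**Lemma 15.** Let round $t$ have depth $a$ with tip $c$. The target $z$ of a robot that is wide in round $t$ satisfies $F_c(z)\ge a+\lambda^2/144$ and $G(z)\ge a+\lambda/144$.

**Lemma 16.** Let round $t$ have depth $a$, and let $\mathrm{diam}(t+1)>0$. The target $z$ of a robot that is narrow in round $t+1$ satisfies $G(z)\ge a+\lambda^2/288$.

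Moving the tip combines the two estimates.

**Lemma 17.** If round $t$ has depth $a$ and $\mathrm{diam}(t+1)>0$, then round $t+2$ has depth $\min\{a+\lambda^2/288,\,1/144\}$.

**Lemma 18.** If $R(t_0)\ge1/2$, then $R(t)^2$ drops by at least $1/150$ within the next $19/(3\lambda^2)$ rounds.

Theorem 12 follows by repeating Lemma 18.

### 4.3 An Example: Go-To-The-Center

The *limit ball* of two robots at distance at most $1$ is the ball of radius $1/2$ around their midpoint. In GtC, robot $r_i$ moves straight towards the center of the smallest enclosing ball of $N_i(t)$. It stops when it arrives there or would leave one of its limit balls.

**Theorem 19.** In every dimension, GtC is a $1/2$-averaging gathering protocol. It gathers within $1900\Delta^2+1$ rounds in Fsync.

## 5 A Collisionless Near-Gathering Protocol

The transformation in [4] starts from a $\lambda$-contracting protocol, so by Proposition 10 its runtime bound also grows with $d$. We give a direct protocol instead.

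**Theorem 20.** Let $0<\tau\le2/3$ and $V=1+\tau$. In every dimension, Algorithm 1 solves Near-Gathering in Ssync within $32\Delta^2/\tau^2+2$ epochs. The final diameter is at most $\tau/2$.

### 5.1 Collisionless Protocol

Three ideas come from [4]. Robots with a tiny neighborhood look a little further, moves are short enough that a robot can compute all competing tentative targets, and robots stop just before their tentative targets. In our version, all robots with the same tentative target apply the same scaling around it.

**Algorithm 1** (view of $r_i$, omitting the round number).

1. If $\mathrm{diam}_i\le\tau/2$, terminate.
2. For every robot $r_k$ within distance $\tau/2$, including $r_i$:
   - Let $A_k$ be the set of positions within distance $1$ of $p_k$. If this set has diameter at most $\tau/2$, use distance $1+\tau/2$ instead.
   - Let $o_k$ be the center of the smallest enclosing ball of $A_k$.
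   - Obtain $g_k$ by moving from $p_k$ towards $o_k$ by $\min\{|o_k-p_k|/2,\ \tau/6\}$.
3. Let $\varepsilon_i$ be the minimum of $\tau/6$ and all nonzero distances from $g_i$ to the points $p_k$ and $g_k$ of Step 2.
4. Move to $g_i+\varepsilon_i(p_i-g_i)$.

All positions used lie within distance $1+\tau$ of $r_i$.

### 5.2 Proof Summary and Intuition

Connectivity ensures that local views stay large until the whole swarm is small. This gives both termination and progress.

**Lemma 21.** The swarm stays connected. While $\mathrm{diam}(t)>\tau/2$, every set $A_k$ has diameter greater than $\tau/2$, and no robot terminates.

**Lemma 22.** No two robots ever share a position.

**Lemma 23.** If $\mathrm{diam}(t)>\tau/2$ in all rounds of an epoch, then $R(t)^2$ drops by at least $\tau^2/64$ during this epoch.

## 6 Conclusion & Future Work

By Theorems 2, 19 and 20, the optimal worst-case runtime in dimensions $d\ge2\Delta^2$ is $\Theta(\Delta^2)$, both for Gathering in Fsync and for Near-Gathering in Ssync with constant $\tau$. In this regime, the additional capabilities of Definition 1 save at most a constant factor.

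Our lower bounds need $d$ to grow with $\Delta$, and they do not decide the conjecture of [4] in any fixed dimension. Two further questions arise. Is the bound of Theorem 3 tight for $d$ between $\log\Delta$ and $\Delta^2$? And can oblivious robots be forced to take quadratic time by a swarm whose size is polynomial in $\Delta$?

## References

1. Z. B. Aab, D. Melnyk, S. Schmid. New contraction bounds for multidimensional asymptotic consensus in dynamic networks. arXiv:2610.11805, 2026.
2. H. Ando, Y. Oasa, I. Suzuki, M. Yamashita. Distributed memoryless point convergence algorithm for mobile robots with limited visibility. *IEEE Trans. Robotics Autom.* 15(5), 1999.
3. M. Braun, J. Castenow, F. Meyer auf der Heide. Local gathering of mobile robots in three dimensions. *SIROCCO*, 2020.
4. J. Castenow, J. Harbig, D. Jung, P. Kling, T. Knollmann, F. Meyer auf der Heide. A unifying approach to efficient (near)-gathering of disoriented robots with limited visibility. *OPODIS*, 2022. Statements are cited from arXiv:2206.07567.
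5. J. Castenow, J. Harbig, D. Jung, T. Knollmann, F. Meyer auf der Heide. Gathering a Euclidean closed chain of robots in linear time. *ALGOSENSORS*, 2021.
6. S. Cook, C. Dwork, R. Reischuk. Upper and lower time bounds for parallel random access machines without simultaneous writes. *SIAM J. Comput.* 15(1), 1986.
7. B. Degener, B. Kempkes, T. Langner, F. Meyer auf der Heide, P. Pietrzyk, R. Wattenhofer. A tight runtime bound for synchronous gathering of autonomous robots with limited visibility. *SPAA*, 2011.
8. D. J. Elzinga, D. W. Hearn. The minimum covering sphere problem. *Management Science* 19(1), 1972.
9. M. Függer, T. Nowak. Fast multidimensional asymptotic and approximate consensus. *DISC*, 2018.
10. M. Gardner. White and brown music, fractal curves and one-over-f fluctuations. *Scientific American* 238(4), 1978.
11. R. Gerlach, S. von der Gracht, C. Hahn, J. Harbig, P. Kling. Symmetry preservation in swarms of oblivious robots with limited visibility. arXiv:2409.19277, 2024.
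12. D. Melnyk. Faster convergence of multidimensional approximate agreement via smallest enclosing balls. arXiv:2609.01490, 2026.
13. T. Milentijević, S. Schmid. Fast multidimensional approximate agreement with optimal resilience using ball validity. arXiv:2609.07599, 2026.
14. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10(4), 1994.
15. L. Pagli, G. Prencipe, G. Viglietta. Getting close without touching: near-gathering for autonomous mobile robots. *Distributed Computing* 28(5), 2015.
16. P. Poudel, G. Sharma. Time-optimal gathering under limited visibility with one-axis agreement. *Information* 12(11), 2021.
17. G. Prencipe. Impossibility of gathering by a set of autonomous mobile robots. *Theor. Comput. Sci.* 384, 2007.

## A Proofs of Section 3 "Lower Bounds for Arbitrary Protocols"

### A.1 Proof of Theorem 2

**Proof of Lemma 5.** Every vector $\xi_{j,\beta}$ has length $2W$, so $|\delta_u|\le4W\le m$. Robots with consecutive labels are therefore at distance at most $1$.

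Next, fix an integer $u$. The coordinates of $x_u$ are $(2W/\sqrt d)\,Z_1,\dots,(2W/\sqrt d)\,Z_d$, where the $Z_l$ are independent sums of $k$ independent signs. Let $g$ be an independent standard Gaussian. Using $\mathbb Ee^{\theta Z_l}\le e^{k\theta^2/2}$, we get
$$\mathbb Ee^{Z_l^2/(4k)}=\mathbb Ee^{gZ_l/\sqrt{2k}}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
Markov's inequality gives
$$\Pr\bigl[|x_u|^2>8W^2k\bigr]=\Pr\Bigl[\sum_l\frac{Z_l^2}{4k}>\frac d2\Bigr]\le(2/e)^{d/2}\le e^{-d/8}.$$
If none of these $2^k$ events occurs, all robots lie in a ball of squared radius $8W^2k$. The squared diameter is then at most $32W^2k=160W^2T$.

Finally, write $x_s=\sum_{j,\beta}\gamma_{j,\beta}(s)\,\xi_{j,\beta}$ with the deterministic coefficients given by Definition 4. For integers $u$, we have $\sum_j\beta_j(u)=u$, since the sum starts at $0$ and each step raises it by one. By interpolation, $\sum_{j,\beta}\beta\,\gamma_{j,\beta}(s)=s$ for all labels. So for $s\ne s'$, some vector has a nonzero coefficient in $x_s-x_{s'}$. Conditioning on the other vectors shows $\Pr[x_s=x_{s'}]\le2^{-d}\le e^{-d/8}$.

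In total, we have excluded at most $2^k+\binom n2\le n^2$ events. ∎

**Proof of Lemma 6.** At time $0$, the displacement is zero and the memory does not depend on the positions. Assume the claim for $t$, and put $L=32^t$.

The observation of $r_s$ in round $t$ is determined by the memories, displacements and initial offsets $x_{s'}-x_s$ of the robots $r_{s'}$ with $|s-s'|\le16L$. In particular, these data determine which of them are visible. By induction, the memories and displacements depend only on steps with $|u-s|<17L$. The offsets depend only on steps with $|u-s|<16L+1$. Both bounds are at most $32^{t+1}$. ∎

**Proof of Lemma 7.** Put $L=32^t=2^{5t}$. Since $2^k>|s-s'|>2^{5t+4}$, the levels $5t+1$, $5t+2$ and $5t+3$ exist. Their breakpoints are multiples of $2L$. Each of the open windows $(s-L,s+L)$ and $(s'-L,s'+L)$ contains at most one such multiple. Hence one of the three levels, say $j$, has no breakpoint in either window.

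The integers $\lfloor s\rfloor$ and $\lfloor s'\rfloor$ differ by at least $16L\ge2^{j+1}$, so $\beta_j(\lfloor s\rfloor)\ne\beta_j(\lfloor s'\rfloor)$. Thus $\xi=\xi_{j,\beta_j(\lfloor s\rfloor)}$ is a summand of $x_{\lfloor s\rfloor}$ but not of $x_{\lfloor s'\rfloor}$.

If $s$ is not an integer, $x_s-x_{\lfloor s\rfloor}$ is a fixed multiple of $\delta_{\lceil s\rceil}$, and $\lceil s\rceil$ lies in the window of $s$. Together with Lemma 6, this shows for every $s$ that $p_s(t)-x_{\lfloor s\rfloor}$ is a function of the steps in that window. None of these steps involves level $j$. The same holds for $s'$. Therefore
$$p_s(t)-p_{s'}(t)=\xi-z,$$
where $z$ is a function of the random vectors other than $\xi$.

Condition on those vectors, and give zero coordinates of $z$ the sign $+$. Each coordinate in which $\xi$ and $z$ have different signs contributes at least $4W^2/d$ to $|\xi-z|^2$. So $|\xi-z|\le W$ allows at most $d/4$ such coordinates. Their number is binomial with parameters $d$ and $1/2$. By Hoeffding's inequality, the probability is at most $e^{-2(d/4)^2/d}=e^{-d/8}$. ∎

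**Proof of Lemma 8.** Fix the random bits of the protocol. Exclude the exceptional event of Lemma 5, and the events of Lemma 7 for all $t<T$ and all pairs with $|s-s'|>16\cdot32^t$. Their total probability is at most
$$(1+T/2)\,n^2e^{-d/8}\le m^2\,2^{11T}e^{-d/8}\le e^{2\ln m+8T-d/8}\le e^{-d/16}.$$

Outside these events, no robot ignores a visible robot in rounds $0,\dots,T-1$ of the censored execution. By induction on $t$, the real execution coincides with the censored one in these rounds. The labels of the two end robots differ by $2^{5T}-1>16\cdot32^{T-1}$. They are therefore more than $W$ apart at all times $0,\dots,T-1$.

This holds for every choice of the random bits. Averaging over the bits and the finitely many outcomes of $S(T,W)$ yields one valid swarm of the required diameter with the stated probability. ∎

**Proof of Theorem 2.** Let $T$ be the claimed bound. If $T=0$, there is nothing to show. Otherwise apply Lemma 8 with $W=V$, noting that $m\le5V$, $256T\le d$ and $160V^2T\le\Delta^2$. ∎

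### A.2 Proof of Theorem 3

Let $\mathcal P$ be the protocol. We claim that, given the shared random bits, the position and memory of a robot $r$ after $q$ further rounds are determined by the current identifiers, positions and memories of the robots within distance $3qV$ of $r$.

This is clear for $q=0$. For $q\ge1$, induction shows that it suffices to determine the robots within distance $3(q-1)V$ of $r$ after the first round. Each of them started within distance $3(q-1)V+2V$ of $r$. Its action in the first round thus depended only on robots within distance $3qV$ of $r$. This proves the claim.

Consequently, there is an unrestricted protocol $\mathcal P'$ with viewing range $W=3qV$ that performs $q$ rounds of $\mathcal P$ in each round. Choose
$$T=\left\lfloor\min\left\{\frac{\Delta^2}{(38V)^2},\frac d{256}\right\}\right\rfloor,\qquad q=\left\lfloor\frac\Delta{38V\sqrt T}\right\rfloor.$$
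Since $\Delta\ge60V$ and $d\ge64\ln60>256$, we have $T\ge1$ and $q\ge1$. Moreover, $160W^2T=1440q^2V^2T\le\Delta^2$ and $m\le13qV\le\Delta$. So Lemma 8 applies to $\mathcal P'$.

With the stated probability, two robots are more than $3qV$ apart at the times $0,q,\dots,(T-1)q$ of $\mathcal P$. Their distance changes by at most $2V$ per round, so it exceeds $V$ at all times up to $qT$. As $\lfloor y\rfloor\ge y/2$ for $y\ge1$,
$$qT\ge\frac{\Delta\sqrt T}{76V}\ge\frac1{76\cdot54}\cdot\frac\Delta V\cdot\min\left\{\frac\Delta V,\sqrt d\right\},$$
and $76\cdot54<4200$. ∎

## B Proofs of Section 4 "A Larger Class of Gathering Protocols"

### B.1 Proof of Proposition 10

Place robots at the vertices and at the center $o$ of a regular $d$-simplex of diameter $1$. By invariance, the target of the central robot is fixed by all rotational symmetries of the simplex. So this target is $o$.

Up to similarity, the vertices are the unit vectors of $\mathbb R^{d+1}$, the diameter is $\sqrt2$, and all coordinates of $o$ equal $1/(d+1)$. If $o+v$ and $o-v$ both lie in the simplex, then $|v_l|\le1/(d+1)$ for all $l$. Hence $\lambda\sqrt2\le2/\sqrt{d+1}$. ∎

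### B.2 Proof of Theorem 12

**Proof of Lemma 14.** Suppose the targets of the narrow robots $r_i$ and $r_j$ are at most $1/3$ apart. Each robot is within $1/3$ of its target, so the two robots see each other. Being narrow, they are at most $1/3$ apart. Every neighbor of one is then within $2/3$ of the other, so $N_i(t)=N_j(t)$. Since the protocol is collapsing, the targets coincide. ∎

**Proof of Lemma 15.** Let $X$ be a witness for $z$. Concavity gives $F_c(X)\ge a$. Both $\mathbb E|X-z|$ and $\mathbb E|X-c|$ are at least $\lambda/6$. Since $G(x)+|x|^2/4$ is affine,
$$G(z)=\mathbb EG(X)+\tfrac14\mathbb E|X-z|^2\ge\mathbb EG(X)+\lambda^2/144.$$
With $|z-c|\le\mathbb E|X-c|$, this yields $F_c(z)\ge\mathbb EF_c(X)+\lambda^2/144\ge a+\lambda^2/144$. Furthermore,
$$G(z)\ge\mathbb EG(X)\ge a+\tfrac1{24}\mathbb E|X-c|\ge a+\lambda/144.\qquad∎$$

**Proof of Lemma 16.** Let $r_i$ be the robot and $D=\mathrm{diam}_i(t+1)\le1/3$. The swarm is connected and not gathered, so $D>0$. By Lemma 14, we can pick a position $y$ in $N_i(t+1)$ such that all other positions in $N_i(t+1)$ are targets of robots that were wide in round $t$. At those positions, $G\ge a+\lambda/144$ by Lemma 15. Also $G(y)\ge F_c(y)\ge a$, where $c$ is the tip.

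Write any $x\in\mathrm{hull}_i^{t+1}$ as a convex combination of the positions, with total weight $w$ on those other than $y$. Then $|x-y|\le wD$, and concavity gives
$$G(x)\ge a+\frac{w\lambda}{144}\ge a+\frac\lambda{144}\cdot\frac{|x-y|}D.$$
A witness $X$ for $z$ has $\mathbb E|X-y|\ge\lambda D/2$. Hence $G(z)\ge\mathbb EG(X)\ge a+\lambda^2/288$. ∎

**Proof of Lemma 17.** Let $c$ be the tip in round $t$. The ball $K$ has diameter $1/3$. By Lemma 14, it contains at most one target $z$ of robots that are narrow in round $t+1$. If there is none, let $c'=c$. Otherwise obtain $c'$ by moving $c$ towards $z$ by $\min\{\lambda^2/12,|z-c|\}$. In both cases $c'\in K$. Every position $x$ at time $t+2$ falls into one of three cases.

- If $x\notin K$, then $h=|x-b|>1/6$. Since $|x|\le R$, we get $F_{c'}(x)\ge\frac34h^2-\frac1{24}(h+\frac16)\ge\frac1{144}$.
- If $x$ is the target of a robot that is wide in round $t+1$, then Lemma 15 for that round gives $F_{c'}(x)\ge F_c(x)-\lambda^2/288\ge a+\lambda^2/288$.
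- Otherwise $x=z$. If $c'=z$, then $F_{c'}(z)=G(z)\ge a+\lambda^2/288$ by Lemma 16. If $c'\ne z$, then $F_{c'}(z)=F_c(z)+\lambda^2/288\ge a+\lambda^2/288$. ∎

**Proof of Lemma 18.** Let $t_1=t_0+2\lceil13/(6\lambda^2)\rceil\le t_0+19/(3\lambda^2)$. If the swarm is gathered at time $t_1$, the claim holds. Assume it is not.

Since $\frac34h^2-\frac h{24}\ge-\frac1{1728}$ for all $h$, round $t_0$ has depth $-1/1728$ with tip $b$. As $288\,(\frac1{144}+\frac1{1728})=\frac{13}6$, Lemma 17 shows that round $t_1$ has depth $1/144$. Thus $G(x)\ge1/144$ for every position $x$ at time $t_1$. This holds for every choice of $b$, because $t_1$ does not depend on $b$.

Given $x$, choose $b$ closest to $x$ and put $D=R^2-|x|^2$. Then $|x-b|=R-|x|\le D/R\le2D$. Hence $1/144\le G(x)\le D+3D^2$, which forces $D\ge1/150$. ∎

**Proof of Theorem 12.** Suppose first that $R(t)\le1/2$, so that all robots see each other. Put the origin at the center of the enclosing ball. If $\mathrm{diam}(t)>1/2$, every target $z$ with witness $X$ satisfies
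$$|z|^2=\mathbb E|X|^2-\mathbb E|X-z|^2\le R(t)^2-\lambda^2/16.$$
If $\mathrm{diam}(t)\le1/2$, the swarm gathers in one round, since the protocol is collapsing. So at most $16R(t)^2/\lambda^2+1$ rounds remain. For $R(0)\le1/2$, this is at most $8\Delta^2/\lambda^2+1$.

Otherwise, at most $\lceil150(\Delta^2/2-1/4)\rceil\le75\Delta^2-36$ applications of Lemma 18 bring the radius down to at most $1/2$. The total number of rounds is at most
$$(75\Delta^2-36)\cdot\frac{19}{3\lambda^2}+\frac4{\lambda^2}+1\le\frac{475\Delta^2}{\lambda^2}+1.\qquad∎$$

### B.3 Proof of Theorem 19

The next observation is from [4]. We include its short proof.

**Lemma 24.** Let $o$ be the center of the smallest ball enclosing the positions within distance $1$ of $p_i$. The segment from $p_i$ to $(p_i+o)/2$ lies in all limit balls of $r_i$.

**Proof.** The enclosing ball has radius at most $1$. So if $|p_i-p_j|\le1$, the points $(p_i+o)/2$ and $(p_i+p_j)/2$ are at distance $|o-p_j|/2\le1/2$. The limit ball also contains $p_i$ and is convex. ∎

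**Proof of Theorem 19.** Neighbors stay in their common limit ball, so GtC preserves connectivity. Let $o$, $\rho$ and $Y$ be as in (1) for the positions of $N_i(t)$. If $\mathrm{diam}_i(t)\le1/2$, then $o$ is within $\rho\le1/2$ of the center of each limit ball of $r_i$. The target is then $o$, so GtC is collapsing.

For the averaging property, we may assume $\rho>0$. For every $c$,
$$\mathbb E|Y-c|\ge\frac1\rho\,\mathbb E\langle Y-c,Y-o\rangle=\rho\ge\frac{\mathrm{diam}_i(t)}2.$$
By Lemma 24, the target is $(1-\eta)p_i(t)+\eta o$ for some $\eta\in[1/2,1]$. Let $X$ be a sample of $Y$ with probability $\eta$, and $p_i(t)$ otherwise. Its mean is the target, and $\mathbb E|X-c|\ge\mathrm{diam}_i(t)/4$. So $X$ is a witness for $\lambda=1/2$, and Theorem 12 gives the runtime. ∎

### B.4 Proof of Theorem 13

We first check that targets of planar GtC are $1/8$-centered, which is shown with a similar constant in [4]. Put $o=0$ and assume $\rho>0$. By (1) and Carathéodory's theorem, $w_1y_1+w_2y_2+w_3y_3=0$ for visible positions $y_l$ of norm $\rho$ and weights $w_1\ge w_2\ge w_3\ge0$ of sum $1$.

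The triangle inequality gives $w_1\le w_2+w_3$, so $w_2\ge1/4$. From $|w_1y_1+w_2y_2|=w_3\rho\le w_1\rho$, we get $\langle y_1,y_2\rangle\le0$ and thus $|y_1-y_2|\ge\rho\ge\mathrm{diam}_i(t)/2$. The points $\pm(y_1-y_2)/4$ lie in $\mathrm{hull}_i^t$. For the target $z=(1-\eta)p_i(t)$ with $\eta\ge1/2$, so do the points $z\pm\eta(y_1-y_2)/4$. They are at least $\mathrm{diam}_i(t)/8$ apart.

Now define a lazy protocol. A robot with $\mathrm{diam}_i(t)\le1/2$ follows GtC. Any other robot stops at the first $\lambda$-centered point on the segment to its GtC target. This point exists, because the $\lambda$-centered points form a closed set containing that target. The protocol is invariant and collapsing, and it respects the limit balls. It is therefore a $\lambda$-contracting gathering protocol.

Start from a regular polygon with an even number of vertices, circumradius $\Delta/2$ and side length at most $\lambda$. By symmetry, the robots move radially, and the swarm remains a regular polygon with side length at most $\lambda$. Suppose $R(t)\ge1$, and fix a robot $r_i$. Some robot is at a distance in $(1-\lambda,1]$ from it, so $1/2<\mathrm{diam}_i(t)\le2$.

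Consider the chords joining the $l$-th predecessor and the $l$-th successor of $r_i$, for $l=0,1,\dots$. Consecutive lengths differ by at most $2\lambda$. So the first chord of length at least $2\lambda$ has length at most $4\lambda\le1/2$. It cuts off a minor arc containing $r_i$, so its endpoints are visible to $r_i$. Its midpoint is therefore $\lambda$-centered. This midpoint lies on the radius through $r_i$, and $r_i$ does not move past it.

Hence $R(t+1)^2\ge R(t)^2-4\lambda^2$. Bringing the radius below $1$ takes at least $(\Delta^2/4-1)/(4\lambda^2)$ rounds. ∎

## C Proofs of Section 5 "A Collisionless Near-Gathering Protocol"

**Proof of Lemma 21.** Consider two robots at distance at most $1$. If their distance is at most $\tau/2$, it is at most $\tau/2+2\cdot\tau/6\le1$ after the round. Otherwise, both define their sets $A_k$ with distance $1$. By Lemma 24, both remain in their common limit ball, whether active or not. So the swarm stays connected.

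Suppose some $A_k$ has diameter at most $\tau/2$. Then it contains all positions within distance $1+\tau/2$ of $p_k$, yet lies within distance $\tau/2$ of $p_k$. Every other position is more than $1$ away from $A_k$. By connectivity, there is no other position, and $\mathrm{diam}(t)\le\tau/2$. The claim on termination follows because $r_k$ sees all of $A_k$. ∎

**Proof of Lemma 22.** Assume the current positions are distinct. Let $Z$ consist of the points $p_k$ and $g_k$ of all robots. A point of $Z$ within distance $\tau/6$ of $g_i$ belongs to a robot within distance $\tau/2$ of $r_i$. Hence
$$\varepsilon_i=\min\{\tau/6,\ \mathrm{dist}(g_i,Z\setminus\{g_i\})\}>0.$$
As $|p_i-g_i|\le\tau/6\le1/9$, the target of $r_i$ is within $\varepsilon_i/9$ of $g_i$.

Consider two robots $r_i$ and $r_j$ that execute Step 4. If $g_i\ne g_j$, then $\varepsilon_i,\varepsilon_j\le|g_i-g_j|$, so their targets differ. If $g_i=g_j$, then $\varepsilon_i=\varepsilon_j$, and their targets differ by $\varepsilon_i(p_i-p_j)\ne0$.

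Finally, suppose the target of $r_i$ is the current position $p_j$ of another robot. Then $p_j\in Z$ is closer than $\varepsilon_i$ to $g_i$, so $p_j=g_i$. But the target equals $g_i$ only if $p_i=g_i$, which contradicts $p_i\ne p_j$. ∎

**Proof of Lemma 23.** Let the enclosing ball at the start of the epoch have center $0$ and radius $R$. No robot leaves it. Consider an activation of $r_i$, and let $\rho$ be the radius of the smallest enclosing ball of $A_i$. Lemma 21 gives $\rho>\tau/4$. From (1), we obtain the standard estimate
$$|o_i|^2=\mathbb E|Y|^2-\rho^2\le R^2-\rho^2.$$

Since $\varepsilon_i\le1/2$ and $|o_i-p_i|\le\rho$, the target can be written as $(1-\eta)p_i+\eta o_i$ with $\min\{1/4,\tau/(12\rho)\}\le\eta\le1$. By convexity, its squared norm is at most
$$R^2-\eta\rho^2\le R^2-\min\{\rho^2/4,\ \tau\rho/12\}\le R^2-\tau^2/64.$$
At the end of the epoch, every robot stands at such a target. ∎

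**Proof of Theorem 20.** Since $R(0)^2\le\Delta^2/2$, Lemma 23 applies to at most $32\Delta^2/\tau^2$ epochs. The next epoch contains a round with $\mathrm{diam}(t)\le\tau/2$. From the first such round on, no robot moves, and each robot terminates at its next activation. This takes at most one further epoch. No robot terminates earlier by Lemma 21, and no collision occurs by Lemma 22. ∎
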